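# The Cost of Exact Majority Composition: Redundancy and Load of Election Codes

Claude

*Autonomous unpublished manuscript*

## Abstract

An election code protects sign-based distributed training from Byzantine workers. Each of $n$ workers reports the majority of a group of the $n$ gradient signs, and the server takes the majority of the reports. The result must equal the true majority on every input, even when $b$ workers lie. The best known codes make the average worker read about $n/4$ signs when $b=1$, and about $n/2+b$ when $b$ is proportional to $n$.

We show that the optimum is $2b+O(n^{8/9})$. This is asymptotically exact for every constant fraction of faults, and gives the first codes of sublinear redundancy. A single fault already forces redundancy $\Omega(\sqrt n)$.

We then show that this work cannot be shared evenly. Some worker must carry load $(1/6-o(1))n$, even with weighted votes, arbitrary thresholds and an arbitrary server. The same theorem shows that computing majority as a majority of majorities requires linear fan-in when repeated wires are allowed. The previous bound in that model was $n^{13/19+o(1)}$.

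## 1 Introduction

In signSGD with majority vote [1], each gradient coordinate costs a worker one bit of communication. The vote limits the influence of a faulty worker, but one lie can still reverse a close decision. Sohn, Han, Choi and Moon [12] proposed *election coding* to prevent this. Workers process overlapping groups of data partitions and send the majority sign of their group. A code is perfectly tolerant if faults never change the outcome. Its *redundancy* is the average number of partitions per worker.

How much computation does perfect tolerance require? The closest earlier results are these.

- Sohn et al. [12] construct codes for $n$ workers and $b\ge1$ faults with redundancy
$$\frac{n+2b+1}{2}-\Big(\Big\lfloor\frac{n-2b-1}{2b+2}\Big\rfloor+\frac12\Big)\frac{n-2b-1}{n}.$$
This is linear in $n$ for every $b$. Their sparser random codes, like the random committees of Bracha [2], are not guaranteed to be correct on every input.
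- Each partition must be read by $2b+1$ workers. Chen et al. [3] prove this bound for exact gradient recovery, and the argument applies here too.
- Kulikov and Podolskii [9] ask the fault-free question: for which $K$ is majority a majority of $K$ majorities, each of fan-in $K$? They prove $K\ge n^{13/19+o(1)}$. For gates *without repeated wires*, Engels et al. [4] prove $\Omega(n^{4/5})$, and Hrubeš et al. [8] prove $n/2-o(n)$.

To our knowledge, neither the optimal redundancy nor the order of $K$ with repeated wires has been determined.

**Composition with overlap.** Our starting point is the analysis of composite estimators by Tang and Phillips [13]. For disjoint groups, and under suitable conditions, they show that breakdown points multiply. A median of medians therefore has breakdown point $1/4$. The attacker spends a bare majority on each group it needs and gives up the other groups entirely. The attack rests on an *onto* property: each inner estimator can be steered to a chosen value, whatever the others do.

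An election code is a median of medians with overlapping groups. In our construction, concentrating votes gains almost nothing. In the lower bound on load, one step resembles the onto property and holds under any moderate amount of overlap.

### 1.1 Examples of Majority Composition

**Disjoint groups.** Split nine votes into three triples and give each triple to three workers. Four negative votes can carry two triples, and hence six workers. This code fails with no faulty worker at all.

**Singletons.** Give each worker one vote. The outcome is exact, but one fault can reverse it. Repeating each singleton $2b+1$ times repairs this and needs $(2b+1)n$ workers.

**Full workers.** Let $(n+1)/2+b$ workers read everything. They outvote the liars and all remaining workers together. To do better, we must ensure that the remaining workers cannot all be wrong at once.

### 1.2 Main Results

- The optimal redundancy lies between $2b+1$ and $2b+O(n^{8/9})$ (Theorem 1 in Subsection 2.2). It is therefore $(2+o(1))b$ whenever $b/n^{8/9}\to\infty$.
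- A polynomial additive term is unavoidable, since one fault forces redundancy $\Omega(\sqrt n)$ (Theorem 2 in Subsection 2.3). We do not determine its exponent.
- For weighted percentile workers and any server, we prove a trade-off between the number of workers and their load (Theorem 3 in Subsection 2.4). It yields both linear lower bounds in the abstract.
- With load $k$, plain repetition uses asymptotically the fewest workers when $bk=o(n)$. This range is optimal up to a logarithm (Theorem 4 in Subsection 2.5).

Section 3 applies these results to signSGD, composite medians and two-layer threshold networks.

## 2 Exactness of Majority Composition

### 2.1 Formal Definitions of Tolerance

Throughout, $n$ is odd and implied constants are absolute. A vector $x\in\{-1,1\}^n$ lists the *votes*, and $x(S)=\sum_{j\in S}x_j$.

**Election codes.** An election code is a list of groups $S_1,\dots,S_n\subseteq[n]$ of odd sizes. Its *tally* and *redundancy* are
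$$F(x)=\sum_{i=1}^n\operatorname{sgn}x(S_i),\qquad r=\frac1n\sum_{i=1}^n|S_i|.$$
It is *$b$-tolerant* if changing any $b$ or fewer reports leaves the sign of the tally equal to $\operatorname{sgn}x([n])$. A changed report moves the tally by $2$, and $F(-x)=-F(x)$. So tolerance is equivalent to
$$F(x)\ge 2b+1\quad\text{whenever }x([n])\ge1. \tag{1}$$
For $b<n/2$, let $r^*(n,b)$ be the least redundancy of a $b$-tolerant code. The *degree* of a vote is the number of groups containing it. The average degree is $r$.

**Percentile schemes.** A percentile scheme has any number $m$ of workers. Worker $i$ has a weight vector $w_i\in\mathbb Z_{\ge0}^n$ and reports whether $\langle w_i,x\rangle$ reaches a threshold of its own. Its *load* is $\|w_i\|_1$, the number of votes it reads, counted with multiplicity.

The scheme is *$b$-tolerant* if some function of the reports recovers the majority despite $b$ changed reports. Equivalently, any two inputs with different majorities produce reports that differ in at least $2b+1$ places. Let $m^*(n,k,b)$ be the fewest workers in such a scheme with all loads at most $k$.

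Every $b$-tolerant election code is a $b$-tolerant percentile scheme with $m=n$.

### 2.2 Election Codes of Nearly Minimum Redundancy

We build many small groups whose combined report is never far on the wrong side. Two requirements must be met. Each group must resist the concentration of votes, and only $n$ groups are available to handle $2^n$ inputs. Both are met by assembling the groups from fixed blocks of odd size.

We use two standard facts.

**(BE)** Let $Y$ be a sum of independent variables, each within $B$ of its mean, and let $\sigma^2=\operatorname{Var}Y>0$. The distribution function of $(Y-\mathbb EY)/\sigma$ is uniformly within $O(B/\sigma)$ of the standard normal one [5, XVI.5].

**(VC)** For a class of Boolean functions of VC dimension at most $q$, and i.i.d. samples $\xi_1,\dots,\xi_L$,
$$\mathbb E\sup_f\Big|\sum_{i=1}^L\big(f(\xi_i)-\mathbb Ef(\xi_i)\big)\Big|=O(\sqrt{qL})$$
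[14, Theorem 8.3.23]. Homogeneous halfspaces in $\mathbb R^q$ have VC dimension $q$.

**Lemma 1.** *There is a constant $C$ such that, for every $L\le n$, there are odd sets $S_1,\dots,S_L\subseteq[n]$ of total size $O(n^{17/9})$ with*
$$\sum_{i=1}^L\operatorname{sgn}x(S_i)\ge-Cn^{8/9}\quad\text{whenever }x([n])\ge1.$$

*Proof.* Let $B$ be the largest odd integer at most $n^{2/9}$, and let $\rho=n^{-1/9}/2$. Form $\lfloor(n-1)/B\rfloor$ blocks of size $B$, and make each remaining vote a singleton block. There is at least one singleton block, which we call *special*. The number $q$ of blocks satisfies $n/B\le q\le 2n/B$.

To draw a group $S$, select each block independently with probability $\rho$. If the number selected is even, reverse the choice for the special block. Let $S$ be the union of the selected blocks. Then $|S|$ is odd and $\mathbb E|S|\le\rho n+1$.

Fix $x$ with $x([n])\ge1$, and let $z_1,\dots,z_q$ be its block sums. Every block has odd size, so
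$$1\le|z_a|\le B. \tag{2}$$
Let $Y$ be the sum of the selected $z_a$ before the parity correction. Then $x(S)\ge Y-1$ and $\mathbb EY>0$. By (2),
$$\sigma^2=\operatorname{Var}Y=\rho(1-\rho)\sum_a z_a^2\ge\frac{\rho n}{2B}.$$
Fact (BE) now gives
$$\Pr[x(S)>0]\ge\Pr[Y-\mathbb EY>1]\ge\frac12-O\Big(\frac{B^{3/2}}{\sqrt{\rho n}}\Big)=\frac12-O(n^{-1/9}). \tag{3}$$

Draw $L$ groups independently. If $\xi\in\{0,1\}^q$ records the blocks of a group, then $x(S)>0$ is the halfspace condition $\langle\xi,z\rangle>0$. Apply Markov's inequality to (VC) and to the total size. With probability at least $1/3$, both of the following hold:

- for every $x$, the number of positive groups is within $O(\sqrt{qn})=O(n^{8/9})$ of its expectation;
- the total size is at most $3n(\rho n+1)=O(n^{17/9})$.

Together with (3), these prove the lemma. ∎

**Theorem 1.** *For all $0\le b<n/2$,*
$$2b+1\le r^*(n,b)\le 2b+O(n^{8/9}).$$

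*Proof.* Given $j$, choose $x$ with $x([n])=1$ and $x_j=1$. By (1), reversing $x_j$ lowers $F$ by at least $4b+2$. So every vote has degree at least $2b+1$.

For the upper bound, put $f=2b+1+\lceil Cn^{8/9}\rceil$. If $f\ge n$, let every worker read all the votes. Otherwise let $f$ workers do so, and give the other $n-f$ workers the groups of Lemma 1. Whenever $x([n])\ge1$, we have $F(x)\ge f-Cn^{8/9}\ge2b+1$. The redundancy is at most $f+O(n^{8/9})$. ∎

*Remark 1.* Odd blocks are what stop the attack of [13]. Suppose $B$ were even, and let $g=\lfloor1/(10\rho)\rfloor$. Make $g$ blocks unanimously positive, let $gB/2$ blocks have sum $-2$, and tie the other blocks of size $B$. These votes balance. Yet a random group misses all the unanimous blocks with probability at least $0.9$, and almost always contains many of the narrowly negative ones. With odd blocks there are no ties, and (2) supplies enough variance to hide this imbalance.

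### 2.3 The Price of a Single Fault

Singletons give $r^*(n,0)=1$. One fault raises the redundancy by a polynomial factor.

**Theorem 2.** *If $1\le b<n/2$, then $r^*(n,b)=\Omega(\sqrt n)$.*

We show that the tally must be small on all close votes, while its variance there is large. We use the Fourier coefficients of majority on an odd number $k$ of variables [10, Theorem 5.19]. Each coefficient of degree one equals
$$\alpha_k=2^{1-k}\binom{k-1}{(k-1)/2}=\Theta(k^{-1/2}).$$
For $k\ge3$, each coefficient of degree three equals $-\alpha_k/(k-2)$.

*Proof.* Take a $b$-tolerant code of redundancy $r$, and write $k_i=|S_i|$.

*Step 1: two consequences of tolerance.* More than $n/2$ groups have size at least three. Otherwise we could make $(n-1)/2$ singleton groups negative using at most $(n-1)/2$ negative votes. Then $F(x)\le1$, contradicting (1).

If $x([n])=1$, some positive vote has degree at most $2r$, and reversing it makes $F$ negative. Hence
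$$|F(x)|\le4r\quad\text{whenever }|x([n])|=1. \tag{4}$$

*Step 2: pairing the votes.* Take a matching that covers all votes but one. Assign a sign variable $y_e$ to each pair, and give its two votes the values $y_e$ and $-y_e$. The unmatched vote has its own variable. Every $y$ gives an input satisfying (4), and
$$x(S_i)=\langle a_i,y\rangle,\qquad a_i\in\{-1,0,1\}^{(n+1)/2}.$$
The support size $k_i'$ of $a_i$ is odd. It equals $k_i$ minus twice the number of pairs inside $S_i$.

Define $I_j=\sum_{i:\,j\in S_i}k_i^{-1/2}$. We claim that
$$I_j=O(r)\quad\text{for every }j. \tag{5}$$
Choose a matching that pairs $j$ with another vote $j'$ of degree at most $2r$. Consider the degree-one Fourier coefficient of $F$ at the variable $y_e=x_j$. Each group containing $j$ but not $j'$ contributes at least $ck_i^{-1/2}$, for a constant $c>0$. Each group containing $j'$ contributes at least $-1$. The coefficient is at most $4r$ by (4). Thus $c(I_j-2r)-2r\le4r$, which proves (5).

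*Step 3: a random matching.* Now choose the matching uniformly. A given pair appears with probability $1/n$, and three given disjoint pairs appear with probability $O(n^{-3})$.

Call group $i$ *bad* if $k_i'<k_i/2$. Since $\mathbb E(k_i-k_i')\le k_i^2/n$, this has probability at most $2k_i/n$. The expected number of bad groups is at most $2r$.

For $i\ne l$, let $U_{il}$ and $V_{il}$ count the variables $e$ with $a_{ie}a_{le}=1$ and $a_{ie}a_{le}=-1$, respectively. Then $U_{il}\le|S_i\cap S_l|$. Each variable counted by $V_{il}$ is a pair joining $S_i\setminus S_l$ to $S_l\setminus S_i$. Therefore
$$\mathbb EV_{il}\le\frac{k_ik_l}{n},\qquad \mathbb E\binom{V_{il}}3=O\Big(\frac{k_i^3k_l^3}{n^3}\Big).$$
Put
$$Z=\sum_{i\ne l}(k_ik_l)^{-3/2}\Big[V_{il}\,|S_i\cap S_l|+\binom{V_{il}}3\Big].$$
By (5) and $\sum_ik_i^{3/2}\le rn^{3/2}$,
$$\mathbb EZ\le\frac1n\sum_jI_j^2+O\Big(n^{-3}\Big(\sum_ik_i^{3/2}\Big)^2\Big)=O(r^2).$$
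By Markov's inequality, we can fix a matching with at most $8r$ bad groups and $Z=O(r^2)$.

*Step 4: the Fourier weight in degree three.* Let $G(y)$ be the tally without the bad groups, so that $|G|\le12r$. Let $\mathcal I$ index the groups that are neither bad nor singletons. Then $|\mathcal I|\ge n/2-8r$. For $i\in\mathcal I$ we have $k_i'\ge3$ and
$$\gamma_i:=\alpha_{k_i'}/(k_i'-2)=\Theta(k_i^{-3/2}).$$
Parseval's identity gives
$$144r^2\ge\sum_{|T|=3}\widehat G(T)^2=\sum_{i,l\in\mathcal I}\gamma_i\gamma_lK_{il},\qquad K_{il}=\sum_{|T|=3}\prod_{e\in T}a_{ie}a_{le}. \tag{6}$$
Each diagonal term is $\gamma_i^2\binom{k_i'}3=\Omega(1)$. For $i\ne l$, dropping subscripts,
$$K=\binom U3-\binom U2V+U\binom V2-\binom V3.$$
If $U\le1$ or $U\ge3V+2$, then $K\ge-\binom V3$. Otherwise $|S_i\cap S_l|\ge1$ and
$$\binom U2V\le6V^3\le24V+162\binom V3.$$
In all cases $K\ge-24V|S_i\cap S_l|-163\binom V3$. So the off-diagonal terms of (6) sum to at least $-O(Z)=-O(r^2)$.

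It follows that $n/2-8r=O(r^2)$, and hence $r=\Omega(\sqrt n)$. ∎

### 2.4 Percentile Schemes, and their Load

The codes of Theorem 1 rely on some workers who read everything. We now show that heavily loaded workers are necessary, whatever the server does. In this subsection we write votes as $0$ and $1$. *Slice $s$* of a cube is the set of its points with exactly $s$ ones.

Tolerance requires many workers to react to vote $j$ when the other votes are tied. With small disjoint groups, the tie does not restrict the attacker. It can set the group of $j$ as it likes and restore the tie elsewhere. Lemma 3 gives a similar property for overlapping groups.

We need a form of a lemma of Hegedűs [7], whose short counting proof we include. Hrubeš et al. [8] brought this lemma to majority circuits. The idea of examining a lightly used vote appears in [9].

**Lemma 2.** *Let $p$ be prime, $D<p$, and $D\le s\le N-D$. If a polynomial $Q$ over $\mathbb F_p$ of degree at most $D$ vanishes on slice $s$ of $\{0,1\}^N$, then it vanishes on every slice $s'\equiv s\pmod p$.*

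*Proof.* Let $y$ lie in slice $s'\ne s$. By complementing all variables if necessary, assume $g=s-s'>0$. Choose a set $T$ of $g+D$ zero coordinates of $y$, which is possible since $s+D\le N$. Fix the coordinates outside $T$ as in $y$. On the remaining cube, $Q$ is a multilinear polynomial of degree at most $D$ with constant term $Q(y)$.

Sum this polynomial over all points with $g$ ones in $T$. These points lie in slice $s$, so the sum is zero. A monomial of degree $e$ is counted $\binom{g+D-e}{D}$ times. Since $p\mid g$ and $D<p$, this number is congruent to $\binom{D-e}{D}$. That equals $1$ for $e=0$ and $0$ for $1\le e\le D$. Hence $Q(y)=0$. ∎

Say that a family of functions *covers* a set if each point of the set is a zero of some member.

**Lemma 3.** *Let $N$ be even, and let $p<p'$ be primes with $\max(k,D)<p$ and $p+p'+2D\le N+1$. Take at most $D$ affine functions with integer coefficients, each bounded by $k$ in absolute value on $\{0,1\}^N$. If they cover slice $N/2$, then they cover the whole cube.*

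*Proof.* Suppose a slice $s\in[D,N-D]$ is covered, and let $s'\equiv s\pmod p$. By Lemma 2, the product of the functions is divisible by $p$ at each point of slice $s'$. So some factor is divisible by $p$, and that factor is zero because $k<p$. Thus slice $s'$ is covered. The same holds with $p'$ in place of $p$.

Choose an interval $J\subseteq[D,N-D]$ of $p+p'$ consecutive integers containing $N/2$. Map $s\in J$ to $s+p$ if this lies in $J$, and to $s-p'$ otherwise. This map takes covered slices to covered slices. It is addition of $p$ modulo $p+p'$, so it is a single cycle on $J$.

Hence every slice in $J$ is covered. Since $J$ contains every residue modulo $p$, every slice is covered. ∎

**Theorem 3.** *Consider a $b$-tolerant percentile scheme with $m$ workers, loads at most $k$, and total load $W$. Let $p<p'$ be primes and $D\ge0$ an integer, with $\max(k,D)<p$ and $p+p'+2D\le n$. Then*
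$$\frac m{2b+1}+\frac W{D+1}\ge n. \tag{7}$$
*In particular, fix $\kappa\in[1/4,1/2)$. If all loads are at most $\kappa n$, then as $n\to\infty$,*
$$\frac m{2b+1}+\frac{2+o(1)}{1-2\kappa}\cdot\frac Wn\ge n. \tag{8}$$

*Proof.* Discard workers with constant reports. Worker $i$ then reports whether $\langle w_i,x\rangle\ge t_i$, for an integer $1\le t_i\le\|w_i\|_1$.

Call vote $j$ *light* if $\sum_iw_{ij}\le D$. At least $n-W/(D+1)$ votes are light. Fix a light vote $j$, and let $u\in\{0,1\}^{n-1}$ list the other votes. Call worker $i$ *pivotal* at $u$ if changing $x_j$ changes its report. This happens exactly when one of the $w_{ij}$ functions
$$\sum_{l\ne j}w_{il}u_l-t_i+e,\qquad e=1,\dots,w_{ij},$$
vanishes at $u$. Over all workers there are at most $D$ such functions, each bounded by $k$ in absolute value.

We claim that at least $2b+1$ workers are pivotal at *every* $u$. On slice $(n-1)/2$ this follows from tolerance, because $x_j$ decides the majority there. Suppose at most $2b$ workers are pivotal at some $u^*$, and remove them. The functions of the remaining workers still cover slice $(n-1)/2$, but they do not cover $u^*$. This contradicts Lemma 3.

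Now start from the all-zero input and change the votes to $1$ one at a time. Each light vote changes at least $2b+1$ reports. The weights are nonnegative, so each report changes at most once. Therefore $m\ge(2b+1)(n-W/(D+1))$, which is (7).

For (8), let $p,p'$ be the first two primes above $\kappa n$. Both are $(\kappa+o(1))n$ by the prime number theorem. Take $D=\lfloor(n-p-p')/2\rfloor$. Then $D=(1/2-\kappa-o(1))n$ and $D<\kappa n<p$, so (7) applies. ∎

**Corollary 1.** *Every $b$-tolerant percentile scheme with $n$ workers and $b\ge1$ has a worker of load at least*
$$\Big(\frac b{4b+2}-o(1)\Big)n\ \ge\ \Big(\frac16-o(1)\Big)n.$$

*Proof.* Let $k$ be the largest load. If $k>n/4$, we are done. Otherwise (8), with $\kappa=1/4$ and $W\le nk$, gives $n/(2b+1)+(4+o(1))k\ge n$. ∎

### 2.5 When Overlap Beats Repetition

If loads must be small, then more than $n$ workers are needed. Repetition uses $(2b+1)n$. The next theorem locates the point at which overlap begins to help.

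**Theorem 4.** *Let $b\ge1$ and $1\le k\le n$.*

*(i) If $bk=o(n)$, then $m^*(n,k,b)=(1-o(1))(2b+1)n$.*

*(ii) For every integer $1\le h\le k$,*
$$m^*(n,k,b)=O\Big(\frac n{\sqrt h}\Big(b+\frac{nh}{k}\log n\Big)\Big).$$
*In particular, $m^*(n,k,b)=o(bn)$ if $k\to\infty$ and $bk/(n\log n)\to\infty$.*

*Proof.* For (i), repetition gives the upper bound. Inequality (8), with $\kappa=1/4$ and $W\le mk$, gives
$$m\ge\frac{(2b+1)n}{1+(4+o(1))(2b+1)k/n}.$$

For (ii), return to $\pm1$ votes. Put $B=\lfloor k/h\rfloor$ and split the votes into $q=\lceil n/B\rceil$ blocks of size at most $B$. Then $h\le q\le 2n/B\le4nh/k$.

A *team* draws $h$ blocks uniformly with replacement. Let $Y$ be the sum of their votes, and put $R=\lceil6B\sqrt h\rceil$. For each integer $t\in[-R,R+1]$, one worker of the team reports whether $Y\ge t$. Each load is at most $k$.

Fix inputs $x,x'$ with $x([n])>0>x'([n])$. Let their block sums be $z,z'$ and their team sums be $Y,Y'$. The team reports differently on the two inputs whenever
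$$Y\ne Y',\qquad Y\ge-R,\qquad Y'\le R. \tag{9}$$
We show that (9) has probability at least $h/(8q)$. Let $d=z-z'$, and let $s\ge1/q$ be the fraction of blocks on which $d\ne0$.

*Case $s\le1/(2h)$.* Exactly one draw lands in the support of $d$ with probability $hs(1-s)^{h-1}\ge h/(2q)$, and then $Y\ne Y'$. Condition on this event and on the position and value of that draw. The other draws are independent and uniform outside the support. There the mean of $z$ is at least $-2sB$, and the mean of $z'$ is at most $2sB$.

So, conditionally, $\mathbb EY\ge-2B$ and $\mathbb EY'\le2B$, and both variances are at most $hB^2$. By Chebyshev's inequality, each of the last two conditions in (9) fails with probability at most $1/16$. The claim follows.

*Case $s>1/(2h)$.* Here $\mathbb EY>0>\mathbb EY'$, so each of the last two conditions fails with probability at most $1/36$. It suffices to show $\Pr[Y\ne Y']\ge1/4$. Let $v$ be the most frequent value of $d$, with frequency $1-u$.

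- If $u\le1/(2h)$, then $v\ne0$, and all draws equal $v$ with probability at least $1/2$.
- If $u\ge1/2$, then a single draw of $d$ has no atom of mass above $1/2$.
- Otherwise take the first $g=\lceil1/(2u)\rceil\le h$ draws. They all equal $v$ with probability at least $1/4$, and exactly one differs from $v$ with probability at least $1/4$. So their sum has no atom of mass above $3/4$.

Adding independent draws cannot increase the largest atom, so the claim holds in this case too.

Now put $\mu=\max\{4b+2,\ 17q\ln(B+1)\}$ and draw $\lceil8q\mu/h\rceil$ independent teams. For each pair $(z,z')$, the expected number of teams satisfying (9) is at least $\mu$. By the Chernoff bound, fewer than $2b+1$ do so with probability at most $e^{-\mu/8}$. There are at most $(B+1)^{2q}$ pairs, so some choice of teams is $b$-tolerant.

The number of workers is $O(q\mu R/h)=O(n\mu/\sqrt h)$, as stated. For the last assertion, take $h=\lfloor\min\{k,\ bk/(n\log n)\}\rfloor$. ∎

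## 3 Applications

### 3.1 Application 1: Fault-Free Trajectories for signSGD

Apply the code of Theorem 1 to every gradient coordinate in every round. For the same minibatches, the iterates equal those of fault-free signSGD with majority vote. This holds even if the $b$ faulty workers see everything and change from round to round. Every guarantee for the fault-free method therefore carries over.

With $10\%$ faulty workers, the optimal redundancy is $(0.2+o(1))n$, compared with $(0.6+o(1))n$ for the code of [12]. With $1\%$, the figures are $0.02n$ and $0.51n$. However, Corollary 1 shows that the busiest worker always reads a constant fraction of the data. The saving is in total computation, and the parallel time improves by at most a constant factor.

### 3.2 Application 2: A Median of Medians with Breakdown Point 1/2

Let $p_1,\dots,p_n$ be real numbers, and use the groups of Theorem 1. Each worker reports the median of its group, and the server takes the median of the reports. The result is *exactly* the median of the data, even if $b$ reports are replaced by arbitrary numbers.

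To see this, fix $t$ and replace each number by $+1$ if it exceeds $t$ and by $-1$ otherwise. This operation turns medians into majorities. By (1), the server's output exceeds $t$ exactly when the true median does. Since $t$ is arbitrary, the two are equal.

So overlap raises the breakdown point from the value $1/4$ of [13] to $1/2$, and also protects the intermediate results.

### 3.3 Application 3: Two-Layer Threshold Networks

Suppose a two-layer network computes the majority of $n$ bits. It has at most $K$ hidden threshold units, each with nonnegative integer weights summing to at most $K$, and any output gate. This includes the model of [9], with repeated wires and constants.

The hidden layer is a $0$-tolerant percentile scheme with $m\le K$ and $W\le K^2$. If $K\le n/3$, then (8) with $\kappa=1/3$ gives $K+(6+o(1))K^2/n\ge n$. In every case, therefore,
$$K\ge(1/3-o(1))\,n.$$
The value $K=n$ is trivially achievable, and Posobin [11] achieves $2n/3+O(1)$. So the answer to the question of [9] is $\Theta(n)$, also when wires may be repeated. Without repeated wires, the constant $1/2$ of [8] is stronger than ours.

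## 4 Discussion

The normalized redundancy of optimal election codes is $r^*(n,b)/n=2b/n+o(1)$, uniformly in $b$. For every $b\ge1$, their least possible maximum load is $\Theta(n)$.

**On the server.** Theorems 1 and 2 concern the model of [12], in which all $n$ reports count equally. A server allowed to ignore workers attains average load $2b+1$ trivially, by consulting $2b+1$ full workers. Theorem 1 says that the equal vote costs only $O(n^{8/9})$ more. Theorem 3 holds for every server.

**On the workers.** The load bound does depend on workers reporting thresholds. Let $L$ be the least power of two at least $4b+2$, and suppose $L\le n$. Split the votes into groups of sizes between $L$ and $2L-1$, and give each group to $L$ workers, as in the repetition scheme of [3]. Let these workers send the bits of a first-order Reed–Muller codeword [6] encoding the group's count. That code has $2L$ words and distance $L/2$, so the server recovers every count. Thus at most $n$ one-bit workers of load $O(b)$ suffice once they may do more than vote.

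**Remaining gaps.** For fixed $b\ge1$, we place $r^*(n,b)$ only between $\Omega(n^{1/2})$ and $O(n^{8/9})$. The construction is randomized, and its guarantee is asymptotic, so it is not informative for small clusters. We also leave open the logarithmic gap in Theorem 4 and the best constants in Corollary 1 and Application 3.
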